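# GENERIC HELLINGER INCONSISTENCY OF TWO DIRICHLET PROCESS MIXTURES WITH A GAMMA PRIOR ON THE PRECISION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Two normal mixtures with a common scale are studied: the mixture of linear regressions on a bounded continuous covariate, and the mixture in dimension at least two whose components share their eigenvalues but not their orientation. The base measure is normal, and uniform over orientations. The mixing distribution is a Dirichlet process with a gamma prior on its precision, or a Pitman–Yor process. The scale prior must not be too thin near zero; half-Cauchy priors qualify, as do inverse gamma priors from dimension three on. Every response density that has all moments and lies in every $L_p$, $p<\infty$, is in the Kullback–Leibler support. We prove that, at a residual set of these densities, the posterior concentrates along a subsequence at total variation distance tending to one from the truth. In the second model, the same holds for any given sequence of likelihood powers tending to one. In that model, with the Dirichlet process, inconsistency is also generic among densities lying between one half and a large multiple of the normal base density. For precision priors with tails $\exp(-t^a)$, both posteriors are consistent on the whole support if and only if $a>1$.

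## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from a density $f_0$ with respect to a σ-finite measure $\lambda$, and that $\pi$ is a prior on densities. Write $d_{TV}(f,g)=\frac12\|f-g\|_1$ and $K(f\|g)=\int f\ln(f/g)\,d\lambda$. The Hellinger distance defines the same topology as $d_{TV}$. The Kullback–Leibler support $\mathcal S_K$ consists of those $f_0$ for which $\pi\{f:K(f_0\|f)<\eta\}>0$ whenever $\eta>0$. For $\alpha\in(0,1]$, put

$$Q^\alpha(A|x^n)=\frac{\int_A R(f)^\alpha\,d\pi(f)}{\int R(f)^\alpha\,d\pi(f)}=\frac{N_n(A)}{L_n},\qquad R(f)=\prod_{i=1}^n\frac{f(x_i)}{f_0(x_i)}.\tag{1.1}$$

This is the posterior when $\alpha=1$ and a pseudo-posterior otherwise. Throughout, $\alpha_n\in[1/2,1]$. The sequence $Q_n^{\alpha_n}=Q^{\alpha_n}(\cdot|X^n)$ is *consistent* at $f_0$ if the mass it puts on $\{d_{TV}(f,f_0)>\varepsilon\}$ tends to zero almost surely for each $\varepsilon>0$.

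Two questions are addressed. For the priors in common use, does $f_0\in\mathcal S_K$ imply consistency? If not, is consistency restored by a power $\alpha_n$ that tends to one?

Schwartz (1965) obtained weak consistency from the support condition. The Hellinger theorems of Barron *et al.* (1999), Ghosal *et al.* (1999) and Walker (2004) add entropy or summability conditions. Walker and Hjort (2001) showed that nothing need be added when $\alpha=1/2$. Scricciolo (2001) extended this to each fixed $\alpha<1$, stated it for every sequence $\alpha_n\to1$ with $\alpha_n<1$ (Theorem 4.2), and used it to study Dirichlet mixtures with a common scale.

The evidence that such devices are needed is the example of Barron (1988) and Barron *et al.* (1999), whose prior is built to fail at one density. Bariletto and Walker (2025) describe it as the only known example and argue that failure requires a prior aligned with the truth. They ask, in their Section 3.1, whether the densities at which consistency fails must form a topologically small set. For univariate normal location mixtures with conjugate priors, Bariletto and Walker (2026) prove that the support condition and a logarithmic moment suffice. Linero (2026) shows that an exponential tail for the precision can make the Dirichlet process itself inconsistent, but that prior lives on discrete distributions and the support condition does not hold there.

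We answer both questions in the negative, with fixed priors assembled from standard parts. The exceptional set is not small. It is residual in a natural complete space of densities contained in $\mathcal S_K$, and along a subsequence the posterior draws become almost singular to the truth (Theorem 4.4). This is the counterpart, inside the Kullback–Leibler support, of the category theorem of Freedman (1965). In the multivariate model, with a gamma prior on the precision, the failure also occurs at densities within constant factors of a normal density (Theorem 4.5). For that prior, $Q_n^{\alpha_n}$ is consistent on all of $\mathcal S_K$ exactly when $\limsup\alpha_n<1$ (Corollary 4.6), so Theorem 4.2 of Scricciolo (2001) does not hold.

The cause is geometric. In both models a thin component can point in many directions. We show that a sample generated by $o(n)$ thin components can then be turned into an independent sample from a smooth density by moving a small fraction of its points. Almost singular mixtures therefore have a large marginal likelihood for smooth data. A fine feature of $f_0$, of small mass, forces the common scale to be small. At that scale, a mixture close to $f_0$ needs many more components and is far less likely a priori.

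Section 2 describes the priors. Section 3 collects the cases in which consistency holds, and Section 4 proves the main results. Section 5 discusses their scope. The lower bounds on $L_n$ are proved in Appendix A and two auxiliary lemmas in Appendix B.

## 2. Mixtures of normal densities with a common scale

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density on $\mathbb R^d$. For $\sigma\in(0,\infty)^d$, put $S_\sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ and $v(\sigma)=\sigma_1\cdots\sigma_d$. The random density is $f_{F,\sigma}=\int\psi_{\theta,\sigma}\,dF(\theta)$, with one of two kernels and base measures $G$.

**(Rot)** Here $d\ge2$, $x=y\in\mathbb R^d$, $\lambda$ is Lebesgue measure, $\theta=(a,U)\in\mathbb R^d\times O(d)$, and
$$\psi_{\theta,\sigma}(y)=\phi_{US_\sigma U^T}(y-a).$$
Under $G$, the location $a$ has a normal density $h$ and $U$ is independent and Haar distributed. This is the equal volume, equal shape model of Banfield and Raftery (1993) and Celeux and Govaert (1995). A Dirichlet process version appears in Chamroukhi *et al.* (2015).

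**(Reg)** Here $d,q\ge1$ and $x=(z,y)\in\mathbb R^q\times\mathbb R^d$. The covariate law $\nu$ has a bounded density and bounded support, and $\lambda=\nu\times\text{Lebesgue}$. With $\theta=(a,B)\in\mathbb R^d\times\mathbb R^{d\times q}$,
$$\psi_{\theta,\sigma}(z,y)=\phi_{S_\sigma}(y-a-Bz),$$
and $G$ is a nondegenerate normal distribution. See West *et al.* (1994) and De Iorio *et al.* (2004).

When $d=1$ and there is no covariate, both reduce to the *univariate location mixture*.

In all that follows, the $\sigma_i$ are independent of each other and of $F$, with a density $\mu$ such that, for some $\beta\in(0,d)$,

$$\mu(t)\ge\exp(-t^{-\beta})\quad\text{for all small }t>0.\tag{2.1}$$

Half-Cauchy, exponential and log-normal priors satisfy (2.1) for every $d$. An inverse gamma prior on $\sigma_i^2$ does so for $d\ge3$.

The measure $F$ has base measure $G$. It is either a Dirichlet process, whose precision $M$ is constant or has a density $\rho$, or a Pitman–Yor process with fixed parameters and positive discount. The usual choice of $\rho$, following Escobar and West (1995), is a gamma density. Write $F=\sum_jw_j\delta_{\theta_j}$, where $w_1\ge w_2\ge\cdots$ and the $\theta_j$ are i.i.d. from $G$, independently of the weights. Put $T_r=\sum_{j>r}w_j$. The ties in a sample of size $n$ from $F$ partition $\{1,\dots,n\}$ into blocks. We use three conditions.

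**(C1)** There is $C$ such that, for large $n$ and $\sqrt n\le k\le n/2$, every multiset of at most $k$ positive integers with sum $n$ occurs as the block sizes with prior probability at least $(k/n)^{Ck}$.

**(C2)** For each $\varepsilon>0$ there is $c>0$ with $\Pr(T_r>\varepsilon)\le e^{-cr}$ for large $r$.

**(C3)** For each $\varepsilon>0$ there is $c>0$ with $\Pr(T_r>\varepsilon)\le e^{-cr\ln r}$ for large $r$.

**Lemma 2.1.** *The Pitman–Yor process satisfies (C1) and (C2). The Dirichlet process satisfies (C1) if $\rho(t)\ge e^{-Ct}$ for large $t$, and (C2) if $\rho(t)\le e^{-ct}$ for large $t$. It satisfies (C3) if $M$ is constant, or if $\rho(t)\le\exp(-ct^a)$ for large $t$ and some $a>1$.*

Let $\mathcal D$ be the set of densities on $\mathbb R^d$ for which all the norms
$$\int(1+|y|)^p|f(y)|\,dy+\|f\|_p,\qquad p=1,2,\dots,$$
are finite. These norms make $\mathcal D$ completely metrizable. Finite normal mixtures are dense in it, as one sees by convolving with a narrow normal density and discretizing. In (Reg), a density of $y$ is read as a conditional density that does not depend on $z$. A set is *residual* if it contains a countable intersection of dense open sets.

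**Lemma 2.2.** *In (Rot), in (Reg) and in the univariate location mixture, $\mathcal D\subset\mathcal S_K$.*

Both lemmas are proved in Appendix B. The prior guess $\bar f_\sigma=\int\psi_{\theta,\sigma}\,dG$ is a normal density in $y$ convolved with the noise distribution. Hence

$$\bar f_\sigma\le C\ \text{ for all }\sigma,\qquad \bar f_\sigma(x)\ge ce^{-C|y|^2}\ \text{ if }\max_i\sigma_i\le1.\tag{2.2}$$

Here and below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$.

## 3. Consistency results

The following theorem marks out where inconsistency cannot occur. Case (a) is essentially due to Walker and Hjort (2001) and Scricciolo (2001, Theorem 2.3). The other two use test sets in the manner of Yatracos (1985).

**Theorem 3.1.** *Let $f_0\in\mathcal S_K$. Then $Q_n^{\alpha_n}$ is consistent at $f_0$ if (a) $\limsup\alpha_n<1$, or (b) condition (C3) holds, or (c) condition (C2) holds and the model is the univariate location mixture.*

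*Proof.* Since $R^{\alpha_n}\ge\min(R,1)$, the strong law and Fatou's lemma give $e^{n\eta}L_n\to\infty$ almost surely for each $\eta>0$. Let $A=\{d_{TV}(f,f_0)>6\varepsilon\}$. By Jensen's inequality,

$$N_n(A)\le\Big(\int_AR^{\bar\alpha}\,d\pi\Big)^{\alpha_n/\bar\alpha}\qquad\text{if }\alpha_n\le\bar\alpha\le1.\tag{3.1}$$

For fixed $\bar\alpha<1$, the integral is almost surely eventually below $e^{-cn}$ (Scricciolo, 2001, equation (2.3)). This proves (a). For (b) and (c) we prove the same bound with $\bar\alpha=1$.

The standard normal density is at $L_1$-distance less than $\varepsilon$ from a linear combination of $b=b(\varepsilon)$ indicators of balls. By affine invariance, the same is true of each kernel, with balls replaced by sets defined by a quadratic inequality in $x$. If $T_r\le\varepsilon$, then $\|f-\tilde f\|_1\le2\varepsilon$ for a combination $\tilde f$ of $k=br$ such indicators, and all coefficients may be taken rational. If also $f\in A$, the set $E=\{\tilde f>f_0\}$ satisfies $\int_E(f-f_0)\ge2\varepsilon$.

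We count the subsets of $n$ points that the sets $E$ can cut out. Each quadratic inequality cuts out at most $(n+1)^C$ subsets. Once these are fixed, varying the $k$ coefficients gives at most $(n+1)^k$, by Sauer's lemma. The total is at most $(n+1)^{Ck}$. In case (c), $\tilde f$ changes value at most $2k$ times along the ordered points, so the total is at most $\binom{n+2k}{2k}(en/(2k+1))^{2k+1}$. Take $r=\lfloor c'n/\ln n\rfloor$ in (b) and $r=\lfloor c'n\rfloor$ in (c), with $c'$ so small that the total is at most $e^{n\varepsilon^2/64}$.

Let $\Omega_n$ be the event that the empirical measure of every such $E$ is within $\varepsilon$ of $\int_Ef_0$. By the Vapnik–Chervonenkis inequality (Devroye *et al.*, 1996, Theorem 12.5), $\Omega_n$ fails with probability at most $8e^{-n\varepsilon^2/64}$. By Fubini's theorem and Hoeffding's inequality,

$$\mathrm E\Big[1_{\Omega_n}\int_AR\,d\pi\Big]\le e^{-2n\varepsilon^2}+\Pr(T_r>\varepsilon).\tag{3.2}$$

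The right side is exponentially small in $n$ in both cases. Markov's inequality and the Borel–Cantelli lemma finish the proof. □

## 4. Inconsistency of $Q_n^{\alpha_n}$

We now assume that

$$\limsup\alpha_n=1\ \text{ in (Rot)},\qquad\liminf\,(1-\alpha_n)\ln^2n<\infty\ \text{ in (Reg)}.\tag{4.1}$$

Both cases include the true posterior. In this section and in Appendix A, $n$ runs through a subsequence along which $\alpha_n\to1$ in (Rot), or $(1-\alpha_n)\ln^2n$ is bounded in (Reg).

### 4.1. A perturbation of the sampling density

Fix $c_0\in(0,1/(4d))$ with $(1+c_0)\beta<d$. Put
$$\ell=\min\{c_0\ln n,(1-\alpha_n)^{-1/3}\}\ \text{ in (Rot)},\qquad\ell=c_0\ln n\ \text{ in (Reg)},$$
so that $\ell\to\infty$. Let $\delta=\delta_n\in[\ell^{-1},\ell^{-1/2}]$, to be chosen later, and put $v=1/(\delta n)$.

Define a scale vector $\tau$ with $v(\tau)=v$ as follows. In (Reg) its entries are equal. In (Rot), $\tau_2=\dots=\tau_d$ and $\tau_1=e^\ell\tau_d$. For large $n$,

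$$n^{-(1+c_0)/d}\le\tau_i\le n^{-1/(2d)}.\tag{4.2}$$

Let $g$ be a continuous density on $\mathbb R^d$ with $ce^{-C|y|^2}\le g\le Ce^{-c|y|^2}$, and let $y_0\in\mathbb R^d$. Put $\xi_i=1/(2\sqrt d\,\tau_i)$ and $\kappa=(\delta\ell^2)^{-1/d}$. Let $a_1,\dots,a_J$ be the points of the lattice $\prod_i(2\pi/\xi_i)\mathbb Z$ in the cube with centre $y_0$ and half-side $\kappa$. Define

$$u=\frac1J\sum_{j=1}^J\phi_{S_\tau}(\cdot-a_j),\qquad g_n=(1-\delta)g+\delta u.$$

For large $n$, with constants depending only on $d$,

$$J\asymp\kappa^d/v=n/\ell^2,\qquad\delta u\le C\delta/(Jv)\le C(\delta\ell)^2.\tag{4.3}$$

The sample is now drawn from $g_n$, which replaces $f_0$ in the definitions of $R$, $N_n$ and $L_n$. The first lemma shows that the data reject wide kernels. The second shows that mixtures of narrow kernels are a priori unlikely to be close to a given density.

**Lemma 4.1.** *There are $c_1,C_1>0$, depending only on $d$, with the following property. If $(\delta\ell)^2\ge C_1(1+g(y_0))$, there are events $\Omega_n$ whose probability tends to one under $g_n$ and, for large $n$, is at most $e^{-c_1\delta n}$ under every $f_{F,\sigma}$ with $v(\sigma)\ge C_1v$.*

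*Proof.* Let $\chi:\mathbb R^d\to[0,1]$ be $\kappa^{-1}$-Lipschitz, equal to one on the cube with centre $y_0$ and half-side $2\kappa$, and zero outside the concentric cube of half-side $3\kappa$. Put
$$\zeta(y)=\chi(y)\Big(\frac12-\sum_{i=1}^d(1-\cos\xi_iy_i)\Big),$$
so that $|\zeta|\le2d\chi$. Let $\Omega_n$ be the event that the sample mean of $\zeta$ is at least $\delta/5$.

Under $u$, each $1-\cos\xi_iy_i$ has mean at most $\xi_i^2\tau_i^2/2=1/(8d)$, and $\chi$ has mean $1-o(1)$. Thus $\int\zeta u\ge1/3$ for large $n$. Also
$$\int\chi g\le(6\kappa)^d(1+g(y_0))\le6^d\delta/C_1.$$
For $C_1$ large, $\zeta$ therefore has mean at least $\delta/4$ and variance $O(\delta)$ under $g_n$. Chebyshev's inequality gives the first claim.

Now let $Y$ be normal, with any mean and with covariance $\Sigma$ satisfying $\det\Sigma\ge C_1^2v^2$. Choose $i$ to maximize $\xi_i^2\Sigma_{ii}$. If $C_1\ge(4\sqrt d)^d$, Hadamard's inequality shows that the maximum is at least 4. The vector $b=2\Sigma e_i/(\xi_i\Sigma_{ii})$ then satisfies
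$$bb^T\preceq\Sigma,\qquad\xi_ib_i=2,\qquad|b_j|\le2/\xi_j\ \text{ for all }j.$$
So we may write $Y=Y'+Zb$, with $Z$ standard normal and independent of $Y'$. By (4.2), $\mathrm E|\chi(Y)-\chi(Y')|=o(\delta)$, uniformly over these laws. Integrating over $Z$ gives
$$\mathrm E[\chi(Y')\cos\xi_iY_i]\le e^{-2}\,\mathrm E\chi(Y').$$
Since $\zeta\le\chi\cdot(\cos\xi_iy_i-\frac12)$, it follows that $\mathrm E\zeta(Y)\le-\frac13\mathrm E\chi(Y)+o(\delta)$.

For $t=1/(12d^2)$ we have $e^{t\zeta}\le1+t\zeta+t^2\zeta^2\le1+t\zeta+t\chi/3$. Hence $\mathrm Ee^{t\zeta(Y)}\le1+o(\delta)$. This bound is preserved by mixing over $\theta$ and $z$. By Markov's inequality, $\Omega_n$ has probability at most $\exp\{-t\delta n/5+o(\delta n)\}$. □

For a density $p$, put
$$\Delta(p)=\begin{cases}1,&\text{if (C2) holds},\\ \inf_\sigma d_{TV}(p,\bar f_\sigma),&\text{otherwise}.\end{cases}$$

**Lemma 4.2.** *Let $p$ be a bounded density and $\varepsilon>0$. There is $c_2>0$, depending only on $p$, $\varepsilon$ and the prior, such that for large $n$*
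$$\pi\{v(\sigma)\le C_1v,\ d_{TV}(f_{F,\sigma},p)\le\Delta(p)-\varepsilon\}\le e^{-c_2\delta n}.$$

*Proof.* Fix $\sigma$ with $v(\sigma)\le C_1v$. Each kernel puts mass $1-\varepsilon/4$ on a set of $\lambda$-measure at most $C_\varepsilon v$. Let $E$ be the union of these sets for the $r=\lfloor c'\delta n\rfloor$ heaviest components. For $c'$ small, $\int_Ep\le\varepsilon/4$. Comparing the two densities on $A\setminus E$ gives, for every measurable $A$,
$$d_{TV}(f_{F,\sigma},p)\ge\int_Ap-\frac\varepsilon2-\sum_{j>r}w_j\int_A\psi_{\theta_j,\sigma}.$$
Under (C2), take $A$ to be the whole space. The sum is then $T_r$, which exceeds $\varepsilon/4$ with probability at most $e^{-cr}$.

Otherwise take $A=\{p>\bar f_\sigma\}$ and condition on the weights. Since $\sum_{j>r}w_j^2\le1/r$, Hoeffding's inequality shows that the sum exceeds $\int_A\bar f_\sigma+\varepsilon/4$ with probability at most $e^{-r\varepsilon^2/8}$. □

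The central step is that $L_n$ can be much larger than these two bounds.

**Proposition 4.3.** *The following bounds hold with probability tending to one under $g_n$.*

*(a) If (C1) holds and $g$ is a finite normal mixture, then $L_n\ge\exp\{-Cn\ell^{-1}\ln^3\ell\}$.*

*(b) In (Rot), let $F$ be a Dirichlet process with a gamma prior on $M$. Let $\Lambda\ge3$, let $g/h$ be Lipschitz with values in $[1/2,\Lambda]$, and let $\delta=\Lambda^{1/3}/\ell$. Then $L_n\ge\exp\{-Cn\ell^{-1}\ln^3\Lambda\}$, where $C$ depends only on the prior.*

*Proof.* This is given in Appendix A. □

### 4.2. Main results

**Theorem 4.4.** *In (Rot) or (Reg), assume (2.1), (C1) and (4.1). There is a residual set of $f_0\in\mathcal D\subset\mathcal S_K$ such that $\Delta(f_0)>0$ and, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}Q_n^{\alpha_n}\{f:d_{TV}(f,f_0)>\Delta(f_0)-\varepsilon\}=1\quad\text{almost surely under }f_0.$$
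*For the Dirichlet process with a gamma prior on $M$, and for the Pitman–Yor process, (C1) holds and $\Delta(f_0)=1$.*

*Proof.* Let $g$ be a finite normal mixture. Take $y_0=0$ and $\delta=\ell^{-1}\ln^4\ell$. By (4.3), $\|\delta u\|_p^p\le\delta(C\ln^8\ell)^{p-1}\to0$. The moments of $u$ are bounded, so $g_n\to g$ in $\mathcal D$.

Let $A=\{d_{TV}(f,g)\le\Delta(g)-\varepsilon\}$ and $c=\min(c_1,c_2)$. Fubini's theorem and Lemmas 4.1 and 4.2 give
$$\mathrm E_{g_n}\Big[1_{\Omega_n}\int_AR\,d\pi\Big]\le2e^{-c\delta n}.$$
By Markov's inequality and (3.1) with $\bar\alpha=1$,

$$N_n(A)\le e^{-c\delta n/4}\quad\text{with probability tending to one.}\tag{4.4}$$

Since $\ell^{-1}\ln^3\ell=o(\delta)$, Proposition 4.3(a) yields

$$\mathrm E_{g_n}Q_n^{\alpha_n}(A)\to0.\tag{4.5}$$

Let $O_j$ be the set of $f_0\in\mathcal D$ for which there is $n\ge j$ with
$$\mathrm E_{f_0}Q_n^{\alpha_n}\{d_{TV}(f,f_0)\le\Delta(f_0)-1/j\}<2^{-j}.$$
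Use (4.5) with $\varepsilon=1/(3j)$. As $\Delta$ is 1-Lipschitz for $d_{TV}$, the set in the last display lies in $A$ when $d_{TV}(f_0,g)<1/(3j)$. Replacing $g_n$ by $f_0$ changes the expectation in (4.5) by at most $n\,d_{TV}(f_0,g_n)$. So $g_n$ is interior to $O_j$ for large $n$, and the interior of $O_j$ is dense.

If $f_0\in\bigcap_jO_j$, the corresponding expectations are summable. The posterior masses therefore tend to zero almost surely, which is the stated limit. Finally, $\Delta(f_0)>0$ whenever $f_0$ exceeds the upper bound in (2.2) on a set of positive measure. Such $f_0$ form a dense open subset of $\mathcal D$. □

*Remark 1.* Take $d=1$, a half-Cauchy scale and a gamma prior on $M$. By Theorem 3.1(c), the location mixture is consistent at every $f_0\in\mathcal D$. After one irrelevant uniform covariate is added, the posterior is inconsistent at a residual set of the same densities.

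The next result shows that the failure does not depend on $f_0$ being unbounded or having unusual tails. Let $\mathcal B_\Lambda$ be the set of densities with $h/2\le f\le\Lambda h$. It is complete under $d_{TV}$ and contained in $\mathcal D$, hence in $\mathcal S_K$.

**Theorem 4.5.** *In (Rot), let $F$ be a Dirichlet process with a gamma prior on $M$, and assume (2.1) and $\limsup\alpha_n=1$. For every sufficiently large $\Lambda$, there is a residual set of $f_0\in\mathcal B_\Lambda$ such that*
$$\limsup_{n\to\infty}Q_n^{\alpha_n}\{f:d_{TV}(f,f_0)>1/3\}=1\quad\text{almost surely under }f_0.$$

*Proof.* Let $A=\{d_{TV}(f,h)\le9/10\}$. If $f\notin A$, some set has $h$-probability above $9/10$ and $f$-probability below $1/10$. Hence $d_{TV}(f,f_0)>1/3$ for all $f_0\in\mathcal B_\Lambda$.

Consider those $g\in\mathcal B_\Lambda$ for which $g/h$ is Lipschitz and $\inf g/h>1/2$. They are dense: mollify $f/h$, multiply by a factor slightly below one, and add the constant that restores unit mass. Fix a ball of $h$-probability $1/2$. Since $\int g=1$, it contains a point $y_0$ with $g(y_0)<3h(y_0)$.

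Take $\delta=\Lambda^{1/3}/\ell$. On a neighbourhood of $y_0$ we have $g\le3h$ and, by (4.3), $\delta u\le C\Lambda^{2/3}\le(\Lambda-3)h$, provided $\Lambda$ exceeds a constant depending only on the prior. Outside that neighbourhood, $u\le h$ for large $n$. Also $(1-\delta)g\ge h/2$ for large $n$. Thus $g_n\in\mathcal B_\Lambda$ eventually, and $d_{TV}(g_n,g)\to0$.

For large $\Lambda$, Lemma 4.1 applies. Together with Lemma 4.2 for $p=h$ and $\varepsilon=1/10$, it gives (4.4) with $c$ independent of $g$ and $\Lambda$. By Proposition 4.3(b), with probability tending to one,
$$Q_n^{\alpha_n}(A)\le\exp\Big\{-\frac n\ell\Big(\frac c4\Lambda^{1/3}-C\ln^3\Lambda\Big)\Big\}.$$
So (4.5) holds when $\Lambda$ is large. As before, the sets
$$\{f_0\in\mathcal B_\Lambda:\mathrm E_{f_0}Q_n^{\alpha_n}(A)<2^{-j}\text{ for some }n\ge j\}$$
are open and dense, and the conclusion holds on their intersection. □

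**Corollary 4.6.** *Assume (2.1), and let $F$ be a Dirichlet process with $-\ln\rho(t)\asymp t^a$ as $t\to\infty$, where $a>0$. In (Rot), $Q_n^{\alpha_n}$ is consistent at every point of $\mathcal S_K$ if and only if $a>1$ or $\limsup\alpha_n<1$. In (Reg), the posterior is consistent at every point of $\mathcal S_K$ if and only if $a>1$.*

*Proof.* By Lemma 2.1, (C3) holds if $a>1$ and (C1) holds if $a\le1$. Apply Theorems 3.1 and 4.4. □

*Remark 2.* The corollary contradicts Theorem 4.2 of Scricciolo (2001). That proof rests on inequality (4.3) of the same paper, which amounts to $1-\int f_0^\alpha f^{1-\alpha}\ge(2\alpha-1)d_{TV}(f,f_0)$ for $\alpha>1/2$. The inequality cannot hold for distinct positive densities, because its left side tends to zero as $\alpha\to1$. The results there for fixed $\alpha<1$ in Section 2 are unaffected.

## 5. Discussion

For these two models, the support condition suffices when the precision is fixed or half-normal, and it does not suffice when the precision is gamma. In (Rot), with the gamma prior, tempering gives a guarantee on all of $\mathcal S_K$ only if the power stays away from one.

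The results have limits. The failure is established along a subsequence, and weak consistency of the posterior still holds by Schwartz's theorem. The exceptional densities are also hard to approximate. Under (C2), the bound (3.2) with $r\asymp n/\ln n$ makes the numerator at most $e^{-cn/\ln n}$. So consistency holds wherever $L_n\ge e^{-o(n/\ln n)}$ almost surely.

The argument needs both a shared scale and a free orientation or slope. It says nothing about mixtures with one common covariance matrix or with unrestricted covariances, nor about the predictive density. In (Reg), we have not proved inconsistency at a bounded density, or for sequences with $(1-\alpha_n)\ln^2n\to\infty$.

## Appendix A. Lower bounds on $L_n$

For two laws on $n$-tuples, let $d_W$ be the infimum, over couplings, of the expected number of coordinates that differ. It satisfies the triangle inequality. Marton's inequality (Marton, 1986; Boucheron *et al.*, 2013, Chapter 8) states that

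$$d_W(P,P')^2\le\tfrac n2K(P\|P')\quad\text{when }P'\text{ is a product measure.}\tag{A.1}$$

All samples constructed below are *shuffled*, that is, put in uniformly random order. To bound $d_W$ between shuffled samples, it is enough to couple the unordered samples. A *block* of size $s$ from a family $k_\theta$ is obtained by drawing one $\theta$ and then $s$ independent points from $k_\theta$. Different blocks are independent.

The first lemma removes blocks one at a time. Its second moment calculation is the usual one of detection theory; see Ingster and Suslina (2003).

**Lemma A.1.** *Let $\bar k=\mathrm Ek_\theta$ and suppose that $k_\theta\le D\bar k$. For independent $\theta,\theta'$, put $Z=\int k_\theta k_{\theta'}/\bar k$ and $V=\mathrm EZ^2$. Consider the shuffled sample made of $n_0$ independent points from $\bar k$ and finitely many blocks, of sizes $s_1,s_2,\dots$. Put $n_i=n_0+s_1+\dots+s_i$. Its $d_W$-distance from an i.i.d. sample from $\bar k$ is at most*

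$$\sum_i\big\{n_iVD^{-2}(1+Ds_i/n_i)^{s_i}\big\}^{1/2}.\tag{A.2}$$

*Proof.* Let $P$ be the shuffled law of $n_{i-1}$ points from $\bar k$ and one block of size $s=s_i$. Its likelihood ratio to the i.i.d. law has second moment $\mathrm EZ^{|I\cap I'|}$, where $I,I'$ are independent uniform $s$-subsets of $\{1,\dots,n_i\}$. We have $\mathrm EZ=1$, $0\le Z\le D$ and $\Pr(|I\cap I'|=t)\le\binom st(s/n_i)^t$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence, hence at most
$$\sum_{t\ge2}\binom st(s/n_i)^tVD^{t-2}\le VD^{-2}(1+Ds/n_i)^s.$$
By (A.1), the $i$th block can be replaced by independent points at a cost bounded by the $i$th term of (A.2), with the later blocks left unchanged. Sum over $i$. □

From now on, $\sigma$ ranges over
$$\mathcal T_n=\{\sigma:\tau_i\le\sigma_i\le(1+1/\ell)\tau_i\text{ for all }i\},$$
and all estimates are uniform in $\sigma\in\mathcal T_n$. The next lemma says that two random components overlap little. It is the step that fails for the univariate location mixture.

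**Lemma A.2.** *If $\theta,\theta'$ are independent with law $G$, then $\mathrm E(\int\psi_{\theta,\sigma}\psi_{\theta',\sigma})^2\le Ce^{-\ell/2}/v$. In (Rot), the two covariance matrices also satisfy $\mathrm E\det(\Sigma+\Sigma')^{-1/2}\le Ce^{-\ell/2}/v$.*

*Proof.* In (Rot), let $b=Ue_1$ and $b'=U'e_1$, and let $\vartheta$ be the angle between them. Then $\Sigma+\Sigma'\succeq\frac12\tau_d^2\{I+e^{2\ell}(bb^T+b'b'^T)\}$, so
$$\det(\Sigma+\Sigma')\ge cv^2(1+e^{2\ell}\sin^2\vartheta)\ge cv^2e^\ell|\sin\vartheta|.$$
As $\mathrm E|\sin\vartheta|^{-1/2}<\infty$ for $d\ge2$, the second claim follows. The integral equals $\phi_{\Sigma+\Sigma'}(a-a')$. Since $h$ is bounded, its mean square given $U,U'$ is at most $C\det(\Sigma+\Sigma')^{-1/2}$.

In (Reg), put $t(z)=a-a'+(B-B')z$. The expectation is the $\nu\times\nu$-integral of
$$\mathrm E\big[\phi_{2S_\sigma}(t(z))\,\phi_{2S_\sigma}(t(z'))\big].$$
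This is at most $C/v$, since $t(z)$ has a uniformly bounded density. The Gram determinant of $(1,z)$ and $(1,z')$ is at least $|z-z'|^2$. So the joint density of $(t(z),t(z'))$, and with it the last display, is at most $C|z-z'|^{-d}$. A weighted geometric mean of the two bounds is $Cv^{-1+1/(2d)}|z-z'|^{-1/2}$. This is integrable, and $v^{1/(2d)}\le e^{-\ell/2}$. □

We next construct a sample that imitates $g_n$. For $j\le J$, let $\Theta_j$ consist of the $\theta$ with $|a-a_j|\le\tau_d/\ell$ and with $\|U-I\|\le e^{-\ell}/\ell$ in (Rot), or $\|B\|\le\tau_d/\ell$ in (Reg). These sets are disjoint. For large $n$,

$$G(\Theta_j)\ge ve^{-C\ell},\qquad d_{TV}\big(\psi_{\theta,\sigma},\phi_{S_\tau}(\cdot-a_j)\big)\le C/\ell\quad(\theta\in\Theta_j),\tag{A.3}$$

where $C$ depends only on the prior. The first bound is a volume estimate, which uses $\tau_d^d=ve^{-\ell}$ in (Rot) and $\ell=c_0\ln n$ in (Reg). For the second, apply the map $y\mapsto S_\tau^{-1/2}(y-a_j)$. It turns the kernel into a normal law with mean $O(1/\ell)$ and covariance $I+O(1/\ell)$.

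Put $s_*=\lfloor\delta n/J\rfloor$ and $n'=n-Js_*$. A *planted sample* is a shuffled sample with two independent parts. The first consists of $J$ blocks of size $s_*$ from $\psi_{\theta,\sigma}$, the $j$th with $\theta\sim G(\cdot|\Theta_j)$. The second, the *bulk*, has $n'$ points and is specified later.

Let $p$ be the density of the planted sample, and $p(x_{-I})$ the marginal density of its coordinates outside $I$. Let $m_\sigma(x)$ be the prior marginal density of $n$ observations given $\sigma$. Put $k_0=\lceil n\ell^{-9/8}\rceil$.

**Lemma A.3.** *Suppose that, for each $\sigma\in\mathcal T_n$, the bulk is at $d_W$-distance $O(n\ell^{-5/4})$ from an i.i.d. sample from $g$, and that*

$$m_\sigma(x)\ge e^{-n\eta_n}\,p(x_{-I})\prod_{i\in I}\bar f_\sigma(x_i)\qquad\text{whenever }|I|=k_0.\tag{A.4}$$

*Then $\ln L_n\ge-n\eta_n-O(n/\ell)$ with probability tending to one under $g_n$. In (Rot), the term $O(n/\ell)$ is $o(n/\ell)$.*

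*Proof.* *Coupling.* By (A.3), the $J$ blocks can be replaced by samples from the components of $u$ at cost $O(\delta n/\ell)$. In an i.i.d. sample from $g_n$, the counts from these components differ from $s_*$ by at most $J+\sqrt{\delta nJ}$ in total, in expectation. So the planted sample $X'$ is at distance $O(n\ell^{-5/4})$ from an i.i.d. sample $X$ from $g_n$. They can therefore be coupled so that, with probability tending to one, they agree outside some set $I$ of size $k_0$.

*Comparison of densities.* For fixed $I$ and $t>0$, the event $p(X'_{-I})<t\prod_{i\notin I}g_n(X'_i)$ has probability at most $t$. Take $t=\binom n{k_0}^{-2}$, which is $e^{-o(n/\ell)}$, and apply a union bound over $I$. With probability tending to one, (A.4) then gives, for some $I$,
$$\frac{m_\sigma(X)}{\prod_ig_n(X_i)}\ge e^{-n\eta_n-o(n/\ell)}\prod_{i\in I}\frac{\bar f_\sigma(X_i)}{g_n(X_i)}.$$
By (2.2) and (4.3), $g_n/\bar f_\sigma\le C\ell e^{C|y|^2}$. Let $Y_i$ be the $y$-part of $X_i$. For small $c$, Markov's inequality gives $\sum_{i\le n}e^{c|Y_i|^2}\le n\ell$ with probability tending to one. Jensen's inequality then gives $\sum_{i\in I}|Y_i|^2=O(k_0\ln\ell)$ for all $I$. The last product is thus at least $e^{-o(n/\ell)}$.

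*Integration over $\sigma$.* The exceptional probabilities tend to zero uniformly in $\sigma$. By Fubini's theorem and Markov's inequality, with probability tending to one the bound holds on a subset of $\mathcal T_n$ carrying half of its prior mass. By (2.1) and (4.2), the mass of $\mathcal T_n$ is at least $n^{-C}\exp\{-dn^{(1+c_0)\beta/d}\}=e^{-o(n/\ell)}$. Hence

$$\int_{\sigma\in\mathcal T_n}R\,d\pi\ge e^{-n\eta_n-o(n/\ell)}.\tag{A.5}$$

*The power $\alpha_n$.* We claim that, with probability tending to one, $R\le e^{C\ell n}$ for all $F$ and all $\sigma\in\mathcal T_n$. Since $g_n\ge g/2$, Chebyshev's inequality gives $\prod_ig_n(X_i)\ge e^{-Cn}$ with probability tending to one. In (Reg), $f_{F,\sigma}\le C/v\le e^{C\ell}$, and the claim follows.

In (Rot), divide $\mathbb R^d$ into cubes of side $2\tau_1$. Let $r_i$ be the number of observations in the cube containing $Y_i$. The suprema of any one kernel over these cubes add up to at most $C/v$. So $\sum_if_{F,\sigma}(Y_i)/r_i\le C/v\le Cn$. Two applications of the arithmetic-geometric mean inequality give
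$$\prod_if_{F,\sigma}(Y_i)\le\Big(\frac Cn\sum_ir_i\Big)^n.$$
As $\mathrm Er_i\le1+n(2\tau_1)^d\sup g_n\le e^{d\ell}$ for large $n$, the claim follows from Markov's inequality.

Thus $R^{\alpha_n}\ge R\,e^{-C(1-\alpha_n)\ell n}$ for $\sigma\in\mathcal T_n$. Now $(1-\alpha_n)\ell^2$ is bounded in (Reg) and tends to zero in (Rot). With (A.5), this proves the lemma. □

**Proof of Proposition 4.3(a).** Define a law $G'$ for $\theta$ as follows. The location $a$ has density $g$ conditioned on a ball $\{|a|^2\le C\ln\ell\}$ of $g$-probability at least $1-\ell^{-2}$. Independently, $U$ is Haar distributed in (Rot), and $B$ is uniform on $\{\|B\|\le\ell^{-2}\}$ in (Reg). Then $dG'/dG\le\ell^C$. Since $\|g(\cdot-t)-g\|_1\le C|t|$, the density $\int\psi_{\theta,\sigma}\,dG'$ is within $O(\ell^{-2})$ of $g$ in total variation.

Let $\bar s=\lfloor\ell/\ln^2\ell\rfloor$. The bulk consists of blocks of size $\bar s$, one of them possibly smaller, with $\theta\sim G'$.

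*The bulk is close to an i.i.d. sample.* Let $E=\{|y|\le\ell\}$ and
$$k_\theta=(1-\ell^{-2})\psi_{\theta,\sigma}1_E+b_\theta1_E/\lambda(E),$$
where $b_\theta\in[\ell^{-2},1]$ makes $k_\theta$ a density. Replacing $\psi_{\theta,\sigma}$ by $k_\theta$, and $\bar k$ by $g$, costs $O(n/\ell^2)$.

We have $\bar k\ge\ell^{-C}$ on $E$ and $1/v\le n$. So Lemma A.1 applies with $D=n\ell^C$, and Lemma A.2 gives $V\le\ell^Cne^{-\ell/2}$. Replace the first $\lceil n/(\bar s\ell^2)\rceil$ blocks by independent points, at cost $O(n/\ell^2)$. Then $n_0\ge n/\ell^2$, and the square of each term of (A.2) is at most
$$\ell^Ce^{-\ell/2}\ell^{C\bar s}=e^{-\ell/2+o(\ell)}.$$
The total distance is therefore $O(n/\ell^2)$.

*Verification of (A.4).* Condition on the partition of the indices into the blocks of the planted sample. The $J$ large blocks are matched with the sets $\Theta_j$ uniformly at random. So the joint density of the block parameters, relative to independent draws from $G$, is at most
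$$\frac{\ell^{Cn/\bar s}}{J!\prod_jG(\Theta_j)}\le\ell^{Cn/\bar s}\Big(\frac{e^{C\ell}}{Jv}\Big)^J\le\exp\{Cn\ell^{-1}\ln^3\ell\},$$
by (4.3) and (A.3).

Now choose a uniform $k_0$-subset $I$, make each of its indices a singleton with a fresh parameter from $G$, and redraw those observations. The resulting sample has density
$$\binom n{k_0}^{-1}\sum_Ip(x_{-I})\prod_{i\in I}\bar f_\sigma(x_i).$$
Given its partition, the parameters obey the same density bound. That partition is exchangeable and has at most $k=\lceil2n/\bar s\rceil$ blocks. An exchangeable partition is uniform given its block sizes, so by (C1) its law is at most $(n/k)^{Ck}$ times the prior law of the partition.

The last density is therefore at most $\exp\{Cn\ell^{-1}\ln^3\ell\}\,m_\sigma(x)$. Keeping a single term of the sum gives (A.4) with $\eta_n=C\ell^{-1}\ln^3\ell$. Lemma A.3 completes the proof. □

**Proof of Proposition 4.3(b).** To remove the factor $\ln^3\ell$, we use block sizes close to those that the Dirichlet process itself produces. In this proof, $C$ depends only on the prior. The terms $O(\cdot)$ and $o(\cdot)$, and the meaning of "large $n$", may depend on $g$ and $\Lambda$.

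Put $\bar s=\lfloor\ell/(C_*\ln\Lambda)\rfloor$, with $C_*\ge1$ chosen below, and $M_0=n/(4\bar s)$. Take a ball $\{|y|^2\le C\ln\ell\}$ of $h$-probability at least $1-\ell^{-2}$. Let $A_i$ be the $\ell^{O(1)}$ cubes of a grid of side $\ell^{-2}$ that meet it. Let $h_i$ and $g_i$ be their probabilities under $h$ and $g$, and put
$$\omega_i=1+|\text{centre of }A_i|^2,\qquad\bar s_i=\lfloor\bar s/\omega_i\rfloor,\qquad M_i=M_0h_i.$$
For large $n$, we have $\bar s_i\ge\bar s/(2\omega_i)$, $M_i\ge n\ell^{-C}$ and $M_i\bar s_i\le nh_i/4\le n'g_i$. So there is $e_i\ge0$ with

$$\sum_{s\le\bar s_i}s\,(M_i/s+e_i)=n'g_i,\qquad\text{and then}\quad e_i\bar s_i\le16M_0g_i\omega_i.\tag{A.6}$$

For each $i$ and $s\le\bar s_i$, the bulk has $b_{is}=\lfloor M_i/s+e_i\rfloor$ blocks of size $s$ with $\theta\sim G(\cdot|a\in A_i)$. Its remaining $O(n/\ell^2)$ points are singletons with $\theta\sim G$.

*The bulk is close to an i.i.d. sample.* In each $A_i$, make the locations $a$ uniform, and reduce the observations modulo the grid so that they fall in $A_i$. This changes $O(n\ell^{-3/2})$ points in expectation, by (4.2) and because $\ln h$ has Lipschitz constant $O(\sqrt{\ln\ell})$ on the cubes.

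The kernels $k_\theta$ are now wrapped normal densities on $A_i$, and $\bar k$ is uniform. Since $\tau_1\ell^2\to0$, wrapping increases the supremum of the normal densities involved by at most a constant factor. We may thus take $D=C\lambda(A_i)/v$. Given $U,U'$, the variable $Z$ has mean one and is at most $C\lambda(A_i)\det(\Sigma+\Sigma')^{-1/2}$. Lemma A.2 gives $V\le C\lambda(A_i)e^{-\ell/2}/v$, so $nVD^{-2}\le\ell^Ce^{-\ell/2}$.

The blocks of size one are already i.i.d. Apply Lemma A.1 in $A_i$ to the other blocks, in order of increasing size. A block of size $s\ge2$ is preceded by at least $(s-1)M_i-s^2\ge sM_i/3$ points. Moreover,
$$3D/M_i\le C\bar s\delta\,\lambda(A_i)/h_i\le C\Lambda^{1/3}e^{C\omega_i}.$$
The last factor in each term of (A.2) is therefore at most
$$\exp\{C\bar s_i(\ln\Lambda+\omega_i)\}\le\exp\{C\bar s\ln\Lambda\}\le e^{\ell/4},$$
for a choice of $C_*$ depending only on the prior. The total cost over all cubes is at most $ne^{-\ell/9}$.

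Apart from $O(n/\ell^2)$ points, we are left with $n'g_i+O(\ell^2)$ independent uniform points in each $A_i$. An i.i.d. sample from $g$ is within $O(n\ell^{-3/2})$ of this. Indeed, its cell counts fluctuate by $O(\sqrt n)$ each, and $\ln g$ also has Lipschitz constant $O(\sqrt{\ln\ell})$ on the cubes.

*Verification of (A.4).* Fix $M\in[M_0,M_0+1]$, an interval of prior probability at least $e^{-CM_0}$. Let $m_{\sigma,M}$ be the marginal density given $\sigma$ and $M$, and let $(M)_n$ be the rising factorial.

Suppose that $G\ge\sum_c\gamma_cG_c$ for probability measures $G_c$. Label each block independently, using label $c$ with probability $\gamma_c$. The Ewens formula then gives

$$m_{\sigma,M}\ge\frac{n!}{(M)_n}\prod_{c,s}\frac{(M\gamma_c/s)^{b_{cs}}}{b_{cs}!}\;p,\tag{A.7}$$

where $p$ is the density of the shuffled sample with $b_{cs}$ blocks of size $s$ and parameter law $G_c$. For our planted sample, use the weights $(1-2\ell^{-2})h_i$ for the cubes, $\ell^{-2}G(\Theta_j)$ for the $J$ special blocks, and $\ell^{-2}$ for the remaining singletons.

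The factors $1-2\ell^{-2}$ and the remaining singletons contribute at least $e^{-o(n/\ell)}$. By (A.3), each special block contributes at least $e^{-C\ell}$, so together they contribute at least $e^{-Cn/\ell}$. With $k=\lceil M_0\rceil$,

$$\ln\frac{n!}{(M)_n}\ge-\ln\binom{n+k}k\ge-M_0\ln\bar s-CM_0.\tag{A.8}$$

It remains to treat the cubes. For $x=M_i/s$, Stirling's formula gives
$$\ln(x^{b_{is}}/b_{is}!)\ge x-e_i\ln(1+e_i/x)-O(\ln n).$$
Sum over $s\le\bar s_i$ and over $i$, and use (A.6) and $g_i\le\Lambda h_i$. The result is at least
$$M_0\sum_ih_i\ln\frac{\bar s}{2\omega_i}-16M_0\sum_ig_i\omega_i\ln(1+16\Lambda\omega_i)-o(n/\ell).$$
Since $g\le\Lambda h$, the $g$-probability of $\{|y|^2>t\}$ is at most $\min(1,C\Lambda e^{-ct})$. Hence $\sum_ig_i\omega_i^2\le C\ln^2\Lambda$, and the last display is at least $M_0\ln\bar s-CM_0\ln^2\Lambda$.

The term $M_0\ln\bar s$ cancels against (A.8). We conclude that
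$$m_{\sigma,M}\ge\exp\{-Cn\ell^{-1}\ln^3\Lambda\}\,p.$$
The same inequality holds after the coordinates in $I$ are integrated out. By the Pólya urn scheme,
$$m_{\sigma,M}(x)\ge m_{\sigma,M}(x_{-I})\Big(\frac M{M+n}\Big)^{k_0}\prod_{i\in I}\bar f_\sigma(x_i),$$
and $(M/(M+n))^{k_0}=e^{-o(n/\ell)}$. Integration over $M$ gives (A.4) with $\eta_n=C\ell^{-1}\ln^3\Lambda$. Lemma A.3 completes the proof. □

## Appendix B. Properties of the priors

**Proof of Lemma 2.1.** We use the sampling formulae and stick-breaking representations in Pitman (2006, Chapter 3). Consider a pattern with $b_s$ blocks of size $s$ and $j\le k$ blocks in all. Then $\prod_sb_s!\le j!$ and $\prod_ss^{b_s}\le(n/j)^j\le(en/k)^k$.

For the Dirichlet process with $M\in[k,k+1]$, the pattern has probability
$$\frac{n!}{(M)_n}\prod_s\frac{(M/s)^{b_s}}{b_s!}\ge\binom{n+k}k^{-1}\Big(\frac k{en}\Big)^k.$$
This range of $M$ has probability at least $e^{-Ck}$, which gives (C1).

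For the Pitman–Yor process with discount $\gamma$ and strength $M>-\gamma$, the probability is
$$\frac{n!\prod_{i=1}^{j-1}(M+i\gamma)}{(M+1)_{n-1}}\prod_s\frac1{b_s!}\Big(\frac{(1-\gamma)_{s-1}}{s!}\Big)^{b_s}.$$
Here $n!/(M+1)_{n-1}\ge n^{-C}$, $M+i\gamma\ge ci$ and $(1-\gamma)_{s-1}/s!\ge(1-\gamma)/s^2$. Again (C1) follows.

For the tail conditions, $T_r\le\prod_{i\le r}(1-V_i)$, where the $V_i$ are the stick-breaking fractions. For the Dirichlet process, the $-\ln(1-V_i)$ are independent exponential variables of rate $M$. So, for $\varepsilon<1$,
$$\Pr(T_r>\varepsilon\mid M)\le\{eM\ln(1/\varepsilon)/r\}^r.$$
Splitting at $M=c'r$ with $c'$ small gives (C2). Splitting at $M=r^b$ with $1/a<b<1$ gives (C3), which is immediate for constant $M$.

For the Pitman–Yor process, the $V_i$ are independent $\mathrm{Beta}(1-\gamma,M+i\gamma)$ variables. For a positive integer $s$,
$$\mathrm E(1-V_i)^s\le\exp\{-(1-\gamma)s/(M+i\gamma+s)\}.$$
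Take $s=\lceil c'r\rceil$. Then $\sum_{i\le r}(M+i\gamma+s)^{-1}\to\gamma^{-1}\ln(1+\gamma/c')$. For $c'$ small and $r$ large, Markov's inequality gives $\Pr(T_r>\varepsilon)\le e^{-s}$. □

**Proof of Lemma 2.2.** Let $f_0\in\mathcal D$ and $\varepsilon,t\in(0,1)$. Put
$$f_t=(1-\varepsilon)f_0*\phi_{t^2I}+\varepsilon\phi_I.$$
This equals $f_{F_t,\sigma_t}$, where $\sigma_t=(t,\dots,t)$ and $F_t$ is concentrated on $U=I$ or on $B=0$. We have $\ln(f_0/f_t)\le\ln^+\{f_0/(\varepsilon\phi_I)\}$, which is $f_0$-integrable. Also $f_0*\phi_{t^2I}\to f_0$ almost everywhere as $t\to0$. Fatou's lemma gives $\limsup_{t\to0}K(f_0\|f_t)\le-\ln(1-\varepsilon)$.

Fix a small $t$. If $F_k\to F_t$ weakly and $\sigma_k\to\sigma_t$, then $f_{F_k,\sigma_k}\to f_t$ pointwise. By tightness, $ce^{-C|y|^2}\le f_{F_k,\sigma_k}\le C$. Dominated convergence shows that $K(f_0\|f_{F,\sigma})$ is continuous at $(F_t,\sigma_t)$. Every neighbourhood of this point has positive prior probability, by (2.1) and because Dirichlet and Pitman–Yor processes with a fully supported base measure have full weak support. □

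## References

[1] Banfield, J. D. and Raftery, A. E. (1993). Model-based Gaussian and non-Gaussian clustering. *Biometrics*, **49**, 803–821.

[2] Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

[3] Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

[4] Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Dept. Statist., Univ. of Illinois.

[5] Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[7] Celeux, G. and Govaert, G. (1995). Gaussian parsimonious clustering models. *Pattern Recognition*, **28**, 781–793.

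[8] Chamroukhi, F., Bartcus, M. and Glotin, H. (2015). Dirichlet process parsimonious mixtures for clustering. arXiv:1501.03347.

[9] De Iorio, M., Müller, P., Rosner, G. L. and MacEachern, S. N. (2004). An ANOVA model for dependent random measures. *J. Amer. Statist. Assoc.*, **99**, 205–215.

[10] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[11] Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.*, **90**, 577–588.

[12] Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.*, **36**, 454–456.

[13] Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.*, **27**, 143–158.

[14] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

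[15] Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[16] Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, **32**, 445–446.

[17] Pitman, J. (2006). *Combinatorial Stochastic Processes.* Lecture Notes in Math., **1875**. Springer, Berlin.

[18] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, **4**, 10–26.

[19] Scricciolo, C. (2001). Asymptotic properties of a sequence of posterior distributions with application to the Dirichlet process mixture. Working paper 2001.19, Dipartimento di Scienze Statistiche, Università di Padova.

[20] Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.*, **32**, 2028–2043.

[21] Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Statist. Soc.* B, **63**, 811–821.

[22] West, M., Müller, P. and Escobar, M. D. (1994). Hierarchical priors and mixture models, with applications in regression and density estimation. In *Aspects of Uncertainty* (P. R. Freeman and A. F. M. Smith, Eds.), 363–386. Wiley, Chichester.

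[23] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.
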